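# ACCELERATED STOCHASTIC APPROXIMATION CAN STALL FOR A TIME EXPONENTIAL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multidimensional Kesten algorithm of Delyon and Juditsky is analyzed in finite time, for strongly monotone Lipschitz fields in $R^N$ observed in isotropic Gaussian noise. Let $L$ be the ratio of the Lipschitz constant to the modulus of monotonicity. For every $L>\sqrt2$ and even $N$, fields are exhibited on which, with probability $1-O(e^{-cN})$, the gain freezes and the error per coordinate stays bounded away from zero until time $e^{cN}$. This happens from any starting point, for any fixed nonincreasing gain sequence in the stability range, with or without averaging. The threshold is sharp. For $L<\sqrt2$, and for gradient fields with any $L$, a suitable gain sequence gives mean square error $O(N/t)$ after a transient logarithmic in the initial error, with constants independent of $N$. A lower bound is also proved for a wide class of monotone gain rules, and it is shown that randomizing the gain removes the obstruction.

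**Key words.** stochastic approximation, Kesten's rule, lower bounds, monotone vector fields

**AMS subject classifications.** 62L20, 90C15

## 1. Introduction

A root $x^*$ of a vector field $\varphi:R^N\to R^N$ is to be estimated from the noisy values

$$y_t=\varphi(x_{t-1})+\xi_t \tag{1}$$

by the Robbins–Monro recursion [11]

$$x_t=x_{t-1}-\gamma_ty_t. \tag{2}$$

Gains of order $1/t$ can suppress the noise at the best rate, but they forget the initial error only polynomially fast. Kesten [6] therefore proposed to lower the gain only when successive observations disagree in sign. Delyon and Juditsky [4] extended his rule to $R^N$ in the form

$$\gamma_t=\gamma(s_t),\qquad s_1=s_2=1,\qquad s_{t+1}=s_t+I(y_t^Ty_{t-1}<0). \tag{3}$$

They proved almost sure convergence, linear growth of the counter $s_t$, and asymptotic normality with and without averaging. Their field need not be a gradient.

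These results are asymptotic, whereas the purpose of (3) is to do well in finite time. For noise with unit covariance, the natural strengthening is the bound

$$E|x_t-x^*|^2\le \frac{CN}{t}\qquad\text{for all }x_0\text{ and all } t\ge D\log\Big(e+\frac{|x_0-x^*|^2}{N}\Big). \tag{4}$$

We call (4) the *guarantee* $(D,C)$. It combines the transient of a constant gain with the final rate of a decreasing one. We ask when it holds with $D$ and $C$ independent of the dimension.

The closest earlier work concerns Pflug's diagnostic [8], which lowers the gain when a sum of the products $y_t^Ty_{t-1}$ becomes negative. For gradients of smooth strongly convex functions these products have negative stationary mean [8], [3], [7]. Pesme, Dieuleveut, and Flammarion [7] obtain a bound of type (4) for an oracle rule that knows the initial error and the noise level. They also show that Pflug's diagnostic fires too early. Chee and Li [2] observe that a large momentum term can make the stationary mean positive. We are not aware of earlier bounds on how the performance of (3) depends on the dimension.

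The obstruction studied here is visible for a linear field $\varphi(x)=Ax$ and a constant gain $\gamma$. Let $\Sigma$ be the stationary covariance of $x_t$. Since $\gamma y_t=x_{t-1}-x_t$ and $Ex_tx_{t-1}^T=(I-\gamma A)\Sigma$, we have

$$Ey_{t+1}^Ty_t=-\operatorname{tr}(A^2\Sigma).$$

This is positive if $A$ is a multiple of a rotation through an angle between $45^\circ$ and $90^\circ$. In high dimension the product concentrates near its mean, and the counter stops.

The main result, proved in §2, is that this occurs for a class of nonlinear fields, from every starting point, and lasts exponentially long. Section 3 gives upper bounds. In §4 the lower bound is extended to other monotone gain rules, and $\sqrt2$ is identified as the exact critical condition number under isotropic Gaussian noise. Section 5 treats averaging. Section 6 gives an example in $R^{100}$ in which, with probability above $0.98$, the gain does not change during the first $10^{11}$ steps.

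## 2. Stalling of Kesten's algorithm

Let $\mathcal F_t$ be the history of the procedure up to step $t$, and put $u_t=|x_t-x^*|^2/N$.

ASSUMPTION 1. The $\xi_t$ are independent with law $\mathcal N(0,I)$. The field belongs to the class $\Phi(L)$ defined by

$$(\varphi(x)-\varphi(x'))^T(x-x')\ge|x-x'|^2,\qquad |\varphi(x)-\varphi(x')|\le L|x-x'|.$$

ASSUMPTION 2. There are $m\ge1$ and $\ell>\sqrt2\,m$ such that, for all $x,x'$,

$$(\varphi(x)-\varphi(x'))^T(x-x')\le m|x-x'|^2,\qquad |\varphi(x)|\ge\ell|x-x^*|.$$

ASSUMPTION 3. The sequence $\gamma(n)$ is positive and nonincreasing, and $\gamma(1)<2/L^2$.

*Comment.* Other noise levels and moduli of monotonicity reduce to Assumption 1 by scaling. That assumption gives

$$|x-x^*-\gamma\varphi(x)|^2\le(1-2\gamma+\gamma^2L^2)|x-x^*|^2, \tag{5}$$

so $(0,2/L^2)$ is the stability range of the gain. If in addition $\sum\gamma(n)=\infty$ and $\sum\gamma^2(n)<\infty$, the hypotheses of the convergence theorem [4, Thm. 1] hold with the Lyapunov function $|x-x^*|^2/2$.

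For even $N$, let $J$ be the block diagonal matrix that rotates each of $N/2$ coordinate planes through a right angle. The field

$$\varphi(x)=\big(I+\sqrt{L^2-1}\,J\big)x \tag{6}$$

lies in $\Phi(L)$. For $L>\sqrt2$ it satisfies Assumption 2 with $m=1$, $\ell=L$.

Nonlinear examples are the descent–ascent fields of the saddle functions $f_1(p)+p^TSq-f_2(q)$. It suffices that $f_1,f_2$ be 1-strongly convex with $m$-Lipschitz gradients and that $S$ be square with all singular values above $(1+\sqrt2)m$.

THEOREM 1. *Under Assumptions 1–3 there are $c,K>0$, depending only on $m$, $\ell$, and $\gamma(\cdot)$, with the following property. For every $x_0$, with probability at least $1-20e^{-cN}$, the counter $s_t$ of algorithm (1)–(3) is constant on the interval $K\le t\le e^{cN}$, and throughout this interval*

$$|x_t-x^*|^2\ge cN.$$

*Comment.* Take $\gamma(n)=2/(n+2L^2)$. The ordinary procedure $\gamma_t=\gamma(t)$ satisfies $Eu_t\le(1-\gamma_t)Eu_{t-1}+\gamma_t^2$, whence $Eu_t\le K(L)(1+u_0)/t$. Thus, for bounded $u_0$, it reaches any fixed accuracy per coordinate in a number of steps independent of $N$. For a small enough accuracy, its accelerated version needs exponentially many.

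*Proof of Theorem 1.* In all proofs we take $x^*=0$. We shall find a level $b(\gamma)$ with two properties: the noise pushes $u_t$ above it and keeps it there, and above it no sign change occurs.

For $0<\delta<1$ let $G_t$ be the event that $\big||\xi_t|^2-N\big|\le\delta N$ and that $|\xi_t^Tv|\le\delta\sqrt N|v|$ for each of the four vectors

$$v=x_{t-1}-\gamma_t\varphi(x_{t-1}),\quad \varphi(x_{t-1}),\quad y_{t-1},\quad e_1.$$

Here $y_0=0$ and $e_1$ is the first basis vector. These vectors are $\mathcal F_{t-1}$-measurable. The Gaussian tail bound and the inequality $P(|\chi_N^2-N|>\delta N)\le2e^{-N\delta^2/8}$ [12, Chap. 2] give $P(G_t^c)\le10e^{-N\delta^2/8}$. Hence

$$P(G)\ge1-20e^{-N\delta^2/16},\qquad\text{where } G=\bigcap_{t\le T+1}G_t,\quad T=\lfloor e^{N\delta^2/16}\rfloor. \tag{7}$$

This holds for any $\mathcal F_{t-1}$-measurable gains $\gamma_t$.

Put $\kappa=1-2m^2/\ell^2>0$. Since $\ell\le L$ and $m\ge1$, every $\gamma<2/L^2$ satisfies $\gamma\le\gamma m<1-\kappa$. Choose $0<\epsilon<\min(\kappa,1/6)$ so small that

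$$(1-\epsilon/\kappa)(1-3\epsilon)\frac{\ell^2}{2m}>m+4\epsilon, \tag{8}$$

and define

$$b(\gamma)=\frac{(1-3\epsilon)\gamma}{2m(1-\gamma m)}.$$

On $(0,2/L^2)$ this function is increasing, and $\gamma/(4m)\le b(\gamma)\le\gamma/\kappa$.

LEMMA 1. *Consider recursion (2) with arbitrary gains. At any outcome in $G_t\cap G_{t+1}$ for which $\delta/\epsilon\le\gamma_t<2/L^2$:*

(i) $u_t\ge\min\{b(\gamma_t),\,u_{t-1}+\epsilon\gamma_t^2\}$;

(ii) *if $u_{t-1}\ge b(\gamma_t)$, then $y_{t+1}^Ty_t>0$.*

*Proof.* Write $\gamma=\gamma_t$, $u=u_{t-1}$, $\varphi=\varphi(x_{t-1})$, and $w=|x_{t-1}-\gamma\varphi|^2/N$. By Assumption 2 and (5),

$$(1-2\gamma m+\gamma^2\ell^2)u\le w\le u.$$

Using $2\sqrt w\le u+1$, $\delta\le\epsilon\gamma\le\epsilon$, and $\epsilon<\kappa\ell^2=\ell^2-2m^2$, we get

$$u_t\ge w-2\gamma\delta\sqrt w+\gamma^2(1-\delta)\ge qu+(1-2\epsilon)\gamma^2,$$

where $q=1-2\gamma m(1-\gamma m)\in[1/2,1]$. Since $(1-q)b(\gamma)=(1-3\epsilon)\gamma^2$, it follows that

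$$u_t-b(\gamma)\ge q\,(u-b(\gamma))+\epsilon\gamma^2.$$

Considering the two possible signs of $u-b(\gamma)$ gives (i).

Next, apply the first inequality of Assumption 2 to $x_t$ and $x_{t-1}$:

$$\varphi(x_t)^Ty_t\ge\varphi^Ty_t-\gamma m|y_t|^2=(1-\gamma m)|\varphi|^2+(1-2\gamma m)\varphi^T\xi_t-\gamma m|\xi_t|^2. \tag{9}$$

Let $\psi=|\varphi|^2/N$. We have $|\varphi^T\xi_t|\le\delta N\sqrt\psi$ and $|\xi_{t+1}^Ty_t|\le\delta N(\sqrt\psi+\sqrt2)$. Therefore

$$\frac{y_{t+1}^Ty_t}{N}\ge(1-\gamma m)\psi-\gamma m-\delta(\psi+4)\ge(1-\epsilon/\kappa)(1-\gamma m)\psi-\gamma(m+4\epsilon).$$

If $u\ge b(\gamma)$, then $\psi\ge\ell^2b(\gamma)$, and the right side is positive by (8). □

Now set

$$t_0=\lceil(\epsilon\kappa\gamma(1))^{-2}\rceil,\qquad\gamma_*=\gamma(t_0+1).$$

Take any $0<\delta\le\epsilon\gamma_*$ and work on $G$. We may assume $T\ge t_0+2$, since otherwise the interval obtained below is empty. Note that $\gamma_t\ge\gamma_*$ for $t\le t_0+2$.

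There is a $k\le t_0$ with $u_k\ge b(\gamma_{k+1})$. Otherwise $u_t<b(\gamma_{t+1})\le b(\gamma_t)$ for $1\le t\le t_0$, and Lemma 1(i) gives the contradiction

$$u_{t_0}\ge\epsilon\sum_{t=1}^{t_0}\gamma_t^2\ge\epsilon\max\{\gamma_1^2,\,t_0\gamma_{t_0+1}^2\}\ge\epsilon\sqrt{t_0}\,\gamma_1\gamma_{t_0+1}\ge b(\gamma_{t_0+1}).$$

We claim that

$$u_{t-1}\ge b(\gamma_t),\qquad s_{t+1}=s_{k+2}\qquad(k+1\le t\le T+1).$$

This is true for $t=k+1$. If it is true for some $t\le T$, then $\gamma_t\ge\gamma_*$, and Lemma 1 yields $u_t\ge b(\gamma_t)\ge b(\gamma_{t+1})$ and $s_{t+2}=s_{t+1}$. The claim follows by induction.

Thus on $G$ the counter is constant on $[t_0+2,T]$, and

$$\gamma_t\ge\gamma_*,\qquad u_t\ge\gamma_*/(4m)\qquad(t_0\le t\le T). \tag{10}$$

It remains to take $\delta=\epsilon\gamma_*$, $K=t_0+2$, and $c=\min\{\delta^2/16,\gamma_*/(4m)\}$. □

## 3. Upper bounds for the mean square error

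We now drop Assumption 2 and use the sequence

$$\gamma(n)=\Big(\frac1h+\frac{n-1}{a}\Big)^{-1}. \tag{11}$$

We also allow a random factor in the gain:

$$\gamma_t=\omega_t\gamma(s_t). \tag{12}$$

The counter is still that of (3). The $\omega_t$ are independent of each other and of the noise. Each equals $\Lambda\ge1$ with probability $\Lambda^{-2}$ and equals 1 otherwise, so $E\omega_t^2\le2$. The choice $\Lambda=1$ gives the unmodified algorithm of [4]. Put $\bar h=1/(24\Lambda L^2)$.

ASSUMPTION 4. There are $0<\eta\le1$ and a differentiable function $W\ge0$ with $W(x^*)=0$ such that, for all $x,x'$,

$$W(x')-W(x)-\nabla W(x)^T(x'-x)\le(\varphi(x')-\varphi(x))^T(x'-x), \tag{13}$$

$$\nabla W(x)^T\varphi(x)\ge(1+\eta)|\varphi(x)|^2. \tag{14}$$

*Comment.* A field in $\Phi(L)$ satisfies Assumption 4 in each of the following cases.

(a) $L<\sqrt2$. Take $W=|x-x^*|^2$ and $\eta=2/L^2-1$.

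(b) $\varphi=\nabla f$. Take $W=(1+1/L)(f-f(x^*))$ and $\eta=1/L$. Indeed, the right side of (13) is the sum of the two first-order Taylor remainders of $f$ between $x$ and $x'$, and each lies between $|x-x'|^2/2$ and $L|x-x'|^2/2$.

(c) $\varphi(x)=Ax$ with $x^TA^2x\ge\eta|Ax|^2$ for all $x$. Take $W=x^TAx$.

THEOREM 2. *Under Assumption 1, the procedure with gains (11), (12) has the following guarantees in every dimension.*

(i) *If Assumption 4 holds, $\Lambda=1$, $a=16L/\eta$, and $h=\bar h$, then (4) holds with $D,C$ depending only on $L$ and $\eta$.*

(ii) *If $\Lambda=1$, $a=4$, and $0<h\le\bar h$, then (4) holds with*

$$D=4/h,\qquad C=K\big(h^{-2}+e^{KNh^2}\big),\qquad K=K(L).$$

(iii) *If $\Lambda=6L^2$, $a=4$, and $h=\bar h$, then (4) holds with $D,C$ depending only on $L$.*

*Comment.* None of these rules uses the initial error or the noise level. In (iii), an occasional long step provokes the sign change that would otherwise not occur. Random gains are used in [1] for a different purpose, the acceleration of noiseless gradient descent. We have not optimized the dependence of the constants on $L$.

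*Proof of Theorem 2.* The proof has three parts. We show that at each step either a Lyapunov function decreases or the counter has a definite chance to advance. We then bound the error at the end of the transient. Finally we combine the Lyapunov function with the gain to obtain the rate $1/t$.

Fix $x$ and $0<\gamma\le h$. With independent $\xi,\xi',\omega$ distributed as above, put

$$\varphi=\varphi(x),\quad y=\varphi+\xi,\quad x'=x-\omega\gamma y,\quad y'=\varphi(x')+\xi',\quad \pi=P(y'^Ty<0).$$

We can write $\xi'^Ty=|y|Z'$, where $Z'$ is standard normal and independent of $(\xi,\omega)$. Since $\omega\gamma\le1/(24L^2)$, inequality (5) gives

$$E|x'|^2\le(1-\gamma)|x|^2+2\gamma^2N. \tag{15}$$

In cases (ii) and (iii) let $W=|x|^2$. In all cases let $\alpha=2/a$.

LEMMA 2. *We have $|x|^2/(4L)\le W(x)\le L|x|^2$ and*

$$EW(x')\le(1-\alpha\gamma)W(x)+\gamma^2N(B\pi-\alpha). \tag{16}$$

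*Here $B\ge1$ depends only on $L,\eta$ in case (i) and only on $L$ in case (iii). In case (ii), $B=Ke^{KNh^2}$ with $K=K(L)$.*

*Proof.* Consider first (ii) and (iii), where $\alpha=1/2$. If $|x|^2\ge6\gamma N$, then (16) follows from (15). For $|x|^2<6\gamma N$ it suffices to prove a bound $\pi\ge p$ and take $B=3/p$.

The event $F=\{\varphi^T\xi\le0,\ |\xi|^2\ge N\}$ has probability at least $p_1=\frac12\inf_NP(\chi^2_N\ge N)$, which is positive by the central limit theorem. On $F$, strong monotonicity gives

$$\varphi(x')^Ty\le(1-\omega\gamma)|\varphi|^2+(1-2\omega\gamma)\varphi^T\xi-\omega\gamma|\xi|^2\le(6L^2-\omega)\gamma N.$$

In case (iii), a sign change therefore occurs on $F\cap\{\omega=\Lambda,\ Z'<0\}$, and $\pi\ge p_1/(2\Lambda^2)$. In case (ii), $|\varphi|^2\le N/4$, so $|y|\ge\sqrt N/2$ on $F$. Hence

$$\pi\ge p_1P\big(Z'<-12L^2h\sqrt N\big)\ge K^{-1}e^{-144L^4Nh^2}.$$

Now consider (i), where $\alpha=\eta/(8L)$. Since $\nabla W(0)=0$, inequality (13) gives $W(x)\le L|x|^2$. Applying (13) and (14) to the points $x$ and $x-\varphi/(2L)$ gives $0\le W(x)-|\varphi|^2/(4L)$. As $|\varphi|\ge|x|$, the bounds on $W$ follow.

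Let $Q=(\varphi-\varphi(x'))^Ty$. Then $\gamma|y|^2\le Q\le\gamma L|y|^2$, and by Assumption 4,

$$EW(x')\le W(x)-\gamma(1+\eta)|\varphi|^2+\gamma EQ. \tag{17}$$

If $EQ\le(1+\eta/2)|\varphi|^2$, the right side is at most $W(x)-\eta\gamma|\varphi|^2/2$. Moreover $|\varphi|^2\ge W(x)/L$ and $|\varphi|^2\ge EQ/2\ge\gamma N/2$. This proves (16) in that case.

Suppose instead that $EQ>(1+\eta/2)|\varphi|^2$. From $EQ\le\gamma L(|\varphi|^2+N)$ we get $EQ\le2\gamma LN$, so (17) implies

$$EW(x')\le(1-\alpha\gamma)W(x)+2L\gamma^2N.$$

It again suffices to prove $\pi\ge p$, and then to take $B=(2L+1)/p$. Since $E|y|^4\le3(E|y|^2)^2$, we have $EQ^2\le3L^2(EQ)^2$. The Paley–Zygmund inequality yields

$$P(Q>|\varphi|^2)\ge p_0:=\frac{\eta^2}{27L^2}.$$

Write $\varphi^T\xi=|\varphi|Z$, where $Z$ is a standard normal function of $\xi$. If $Z>0$, then $|y|\ge|\varphi|$. Consequently,

$$y'^Ty=|\varphi|^2-Q+\varphi^T\xi+\xi'^Ty\le|\varphi|^2-Q+|y|\big(\max(Z,0)+Z'\big).$$

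Choose $r>0$ with $P(Z>r)=p_0/2$. The last expression is negative on $\{Q>|\varphi|^2,\ Z\le r,\ Z'<-r\}$, so $\pi\ge p_0^2/4$. □

Define

$$t_1=\lceil h^{-1}\log(e+u_0)\rceil,\qquad \tau=\inf\{t\ge2:y_t^Ty_{t-1}<0\},\qquad\sigma=\inf\{t\ge0:u_t\le1\},$$

and let $\nu=\min(t_1,\tau,\sigma)$. Then $s_t=1$ for $1\le t\le\nu$, and $s_{\nu+1}\le2$.

LEMMA 3. *$Eu_\nu\le K/h$ with an absolute constant $K$.*

*Proof.* On $\{t\le\nu\}$ we have $u_{t-1}>1$, so (15) gives

$$E(1+u_t|\mathcal F_{t-1})\le(1-h/4)(1+u_{t-1}).$$

By Jensen's inequality, $E((1+u_t)^{-1}|\mathcal F_{t-1})\ge(1+h/4)(1+u_{t-1})^{-1}$ on the same event. Since $(1+u_\nu)^{-1}\le1$, summation yields

$$E\sum_{t=1}^{\nu}(1+u_{t-1})^{-1}\le4/h. \tag{18}$$

Let $\zeta=|\xi_t|+|\xi_{t+1}|$. If $y_{t+1}^Ty_t<0$, then

$$|y_t|\le|y_{t+1}-y_t|\le\gamma_tL|y_t|+\zeta\le|y_t|/2+\zeta.$$

It follows that $|x_{t-1}|\le|\varphi(x_{t-1})|\le3\zeta$ and, by (5), that $|x_{t+1}|\le4\zeta$. Hence

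$$(1+u_{t-1})\,u_{t+1}I(y_{t+1}^Ty_t<0)\le16(1+9\zeta^2/N)\,\zeta^2/N.$$

Given $\mathcal F_{t-1}$, the mean of the right side is bounded by an absolute constant $K_0$. With (18) this gives $Eu_\nu I(\nu=\tau)\le4K_0/h$.

On $\{\nu=\sigma\}$ we have $u_\nu\le1$. On $\{\nu=t_1\}$ the procedure agrees up to time $t_1$ with the one whose counter is held at 1. Thus, by (15),

$$Eu_\nu I(\nu=t_1)\le(1-h)^{t_1}u_0+2h\le2.\qquad□$$

Write $E'$ for expectation given $\mathcal F_\nu$, and put

$$w_k=E'W(x_{\nu+k})/N,\qquad h_k=\gamma(s_{\nu+k}),\qquad\lambda_k=\gamma(k+1).$$

Then $h_k\ge\lambda_k$ for $k\ge1$. The sequence (11) satisfies $\gamma(n)-\gamma(n+1)=\gamma(n)\gamma(n+1)/a$ and $\gamma(n+1)\ge\gamma(n)/2$. Therefore

$$h_k^2\,I(y_{\nu+k+1}^Ty_{\nu+k}<0)\le8a(h_{k+1}-h_{k+2}).$$

Apply (16) at step $\nu+k$ and use $E'h_k^2\ge(E'h_{k+1})^2$. This gives

$$w_k\le(1-\alpha\lambda_k)w_{k-1}-\alpha(E'h_{k+1})^2+8aB\,E'(h_{k+1}-h_{k+2}).$$

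Set $H_k=w_k+8aB\,E'h_{k+2}$. Since $z^2\ge8aB\lambda_kz-16a^2B^2\lambda_k^2$ for all $z$, we obtain

$$H_k\le(1-\alpha\lambda_k)H_{k-1}+16\alpha a^2B^2\lambda_k^2.$$

Let $M=2Lu_\nu/h+32a^2B^2$. Then $H_0\le Lu_\nu+8aBh\le M\lambda_1$. If $H_{k-1}\le M\lambda_k$, then

$$H_k\le M(\lambda_k-\lambda_k^2/a)\le M\lambda_{k+1}.$$

Thus $E'u_{\nu+k}\le4LaM/k$ for all $k\ge1$. For $t\ge2t_1$ take $k=t-\nu\ge t/2$ and use Lemma 3:

$$Eu_t\le K(L,a)\,(h^{-2}+B^2)/t.$$

As $2t_1\le4h^{-1}\log(e+u_0)$, all three assertions follow from the values of $B$ in Lemma 2. □

## 4. Lower bound for monotone rules

Theorem 1 concerns a gain sequence fixed in advance. We now allow tuning that depends on $N$, and other reactions to a sign change.

Fix $\rho\in[1/L^2,2/L^2)$. Consider a rule that computes $\gamma_t$ from $y_1,\dots,y_{t-1}$. We say that it is *of Kesten type* if there is a deterministic sequence $\rho\ge g_1\ge g_2\ge\dots>0$ such that

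$$\gamma_t=g_t\quad\text{whenever } y_i^Ty_{i-1}>0\text{ for all }2\le i<t.$$

The rule may depend on $N$ and $L$, and it is unrestricted after the first nonpositive product. Subject to the bound $\rho$ on the initial gain, the class contains (3), Pflug's diagnostic, and all nonincreasing deterministic gains. It also contains the vector analog of the multiplicative rule of Plakhov and Cruz [9], started at its maximal gain.

THEOREM 3. *Let $N$ be even and let the noise be as in Assumption 1. Suppose that a rule of Kesten type has the guarantee $(D,C)$, with $D\ge1$, for every field in $\Phi(L)$.*

(i) *If $L>\sqrt2$, there is $c=c(L,\rho)>0$ such that $D\le c\sqrt{N/\log N}$ implies*

$$C\ge\exp(cN/D^2).$$

(ii) *If $L=\sqrt2$, then $N$ is bounded by a function of $D$, $C$, and $\rho$.*

*Proof.* A short transient forces $g_t$ to stay large, and a large gain causes a stall. Let $z_t$ denote recursion (2) run with the gains $g_t$. It coincides with $x_t$ as long as its successive observations have positive products.

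LEMMA 4. *For all $t$, $g_t\ge g_*:=(1-\rho)/(4D)$.*

*Proof.* Here $\rho<1$. Suppose that $\lim g_t<g_*$. Since $1-g\ge e^{-g/(1-\rho)}$ for $0\le g\le\rho$, for all large $t$ we have

$$\prod_{j\le t}(1-g_j)\ge e^{-t/(4D)}.$$

Take $\varphi(x)=x$ and $|x_0|^2=N(e^{t/D}-e)$, so that (4) applies at time $t$. With probability at least $1/2$ we have $\sum_{j\le t}|\xi_j|\le2t\sqrt N$. On this event the point $z_t$ and each observation $z_{i-1}+\xi_i$, $i\le t$, lie within $2t\sqrt N$ of a positive multiple of $x_0$ of length at least $e^{t/(4D)}$.

For large $t$, all the products are then positive, $x_t=z_t$, and $|x_t|\ge e^{t/(4D)}/2$. This contradicts (4) as $t\to\infty$. □

To prove (i), take the field (6), $u_0=b(\rho)$, and $\delta=\epsilon g_*$. On the event $G$ of (7), Lemma 1 shows by induction that

$$\gamma_t=g_t,\qquad y_{t+1}^Ty_t>0,\qquad u_t\ge b(g_t)\ge g_*/4\qquad(1\le t\le T).$$

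Here $T=\lfloor R^2\rfloor$, where $R=\exp(c_1N/D^2)$ and $c_1=\epsilon^2(1-\rho)^2/512$.

If $D\le c\sqrt{N/\log N}$, then $R\ge N^{c_1/c^2}$. Taking $c$ small makes $R$ exceed any prescribed multiple of $D$. We can thus ensure that $P(G)\ge1/2$, $T\ge D\log(e+u_0)$, and $Tg_*/8\ge R$. Then (4) gives $C\ge T\,Eu_T\ge R$. Taking also $c\le c_1$ proves (i).

To prove (ii), take the field (6) with $L=\sqrt2$, and put $\bar b(g)=g/(2-2g)$. Let $x_0$ have equal coordinates, with $u_0=1+\bar b(\rho)$. The numbers $v_t=E|z_t|^2/N$ satisfy

$$v_t-\bar b(g_t)=(1-2g_t+2g_t^2)\big(v_{t-1}-\bar b(g_t)\big).$$

Since $\bar b(g_t)$ does not increase, $v_{t-1}-\bar b(g_t)\ge2^{1-t}$. For this field (9) is an equality with $m=1$. So the observations of the process $z_t$ satisfy

$$N^{-1}Ey_{t+1}^Ty_t=2(1-g_t)\big(v_{t-1}-\bar b(g_t)\big)\ge(1-\rho)2^{2-t}.$$

Fix an integer $T>\max\{D\log(e+u_0),\,8C/g_*\}$. The process consists of $N/2$ independent, identically distributed planar processes. Their fourth moments up to time $T$ are bounded in terms of $T$ and $\rho$.

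Let $N$ exceed a sufficiently large function of $T,D,\rho$. By Chebyshev's inequality, with probability at least $1/2$ all products up to time $T$ are positive and $|z_T|^2/N\ge v_T/2\ge g_*/4$. Then $T\,Eu_T\ge Tg_*/8>C$, contrary to (4). □

COROLLARY. *Let the noise be as in Assumption 1. Let $C_N(D)$ be the infimum of those $C$ for which some rule of Kesten type has the guarantee $(D,C)$ on $\Phi(L)$ in $R^N$.*

(i) *There is a $D$ with $\sup_NC_N(D)<\infty$ if and only if $L<\sqrt2$.*

(ii) *For $L>\sqrt2$ there are $c,K>0$, depending only on $L,\rho$, such that for even $N$ and $96L^2\le D\le c\sqrt{N/\log N}$,*

$$cN/D^2\le\log C_N(D)\le KN/D^2.$$

*The upper bound is attained by (3).*

*Proof.* Assertion (i) follows from Theorem 2(i), case (a) of the comment after Assumption 4, and Theorem 3. For (ii), combine Theorem 3(i) with Theorem 2(ii) for $h=4/D$. In the stated range, $1+\log D\le KN/D^2$. □

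*Comment.* Theorem 2(iii) shows that the lower bound is a property of the rules and does not come from the estimation problem itself. The same sign test is dimension-free on all of $\Phi(L)$ once random, nonmonotone gains are allowed. At $L=\sqrt2$ we have not determined how fast $C_N(D)$ grows.

## 5. Averaged estimates

Delyon and Juditsky also combine (3) with the Polyak–Ruppert average [10]

$$\bar x_t=\frac1t\sum_{i=0}^{t-1}x_i.$$

For a linear field, averaging works even when the gain is frozen. For a nonlinear field a constant gain leaves a bias, a known effect analyzed in [5]. Theorem 1 makes that bias persist.

THEOREM 4. *Let $L>\sqrt2$, let Assumption 3 hold, and let the noise be as in Assumption 1. There are $c,K>0$, depending only on $L$ and $\gamma(\cdot)$, and for each even $N$ a smooth field in $\Phi(L)$, with the following properties. First,*

$$|\varphi(x)-\varphi'(x^*)(x-x^*)|\le|x-x^*|^2.$$

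*Second, for every $x_0$, with probability at least $1-Ke^{-cN}$, algorithm (1)–(3) satisfies*

$$|\bar x_t-x^*|^2\ge cN\qquad\text{for all } K(1+\sqrt{u_0})\le t\le e^{cN}.$$

*Proof.* Choose $0<\theta<1$ with $L-2\theta>\sqrt2(1+2\theta)$. Let $A=(1+\theta)I+\beta J$, where $(1+\theta)^2+\beta^2=(L-\theta)^2$, and put

$$\varphi(x)=Ax+\theta\big(\sqrt{1+|x|^2}-1\big)e_1.$$

The second term is $\theta$-Lipschitz and has norm at most $\theta|x|^2/2$. Thus the first property holds, $\varphi\in\Phi(L)$, and Assumption 2 holds with $m=1+2\theta$, $\ell=L-2\theta$.

Use the proof of Theorem 1 with $r=\sqrt{\gamma_*/(4m)}$ and $\delta=\min(\epsilon\gamma_*,\theta r/4)$. We may assume $r\sqrt N\ge4$, since smaller $N$ are covered by enlarging $K$.

Let $c_2=1-\gamma(1)L^2/2$. On $G$, inequality (5) gives

$$|x_i|\le(1-c_2\gamma_i)|x_{i-1}|+\gamma_i\sqrt{2N},$$

and hence $|x_i|\le R:=|x_0|+\sqrt{2N}/c_2$ for $i\le T$.

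For $t_0<i<T$ the gain $\gamma_{i+1}$ has a constant value $\gamma_\circ\ge\gamma_*$. By (10) and the bound $|e_1^T\xi_{i+1}|\le\delta\sqrt N$,

$$\frac{e_1^T(x_i-x_{i+1})}{\gamma_\circ}=e_1^Ty_{i+1}\ge e_1^TAx_i+\frac{\theta r\sqrt N}{2}.$$

Sum over $t_0<i<t$, where $t\le T$, and bound each of the first $t_0+1$ iterates by $R$. We obtain

$$Lt|\bar x_t|\ge(t-t_0-1)\frac{\theta r\sqrt N}{2}-\frac{2R}{\gamma_*}-L(t_0+1)R.$$

For $t\ge K(1+\sqrt{u_0})$ the right side is at least $t\theta r\sqrt N/4$. Together with (7), this proves the theorem. □

## 6. A numerical example

The constants in Theorem 1 are crude. An exact calculation shows that the stall is already severe in moderate dimension. Identify $R^N$ with $\mathbb C^{N/2}$ and take

$$\varphi(x)=(1+2i)x,\qquad\gamma(n)=\frac1{3n},\qquad x_0\sim\mathcal N(0,I),$$

with $x_0$ independent of the standard Gaussian noise.

The normality theorem [4, Thm. 2] applies. Indeed, $1/3<2/L^2=2/5$, the limiting frequency of sign changes is $1/2$, and $I/2-\frac23\varphi'(0)$ is Hurwitz. It gives

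$$\sqrt t\,x_t\xrightarrow{D}\mathcal N\big(0,\tfrac43I\big).$$

Until the first sign change, $x_t$ coincides with the process $z_t=rz_{t-1}-\xi_t/3$, where $r=(2-2i)/3$. This process is stationary because $|r|^2+1/9=1$. Its observations satisfy $y_{t+1}=ry_t-\xi_t+\xi_{t+1}$. In each complex coordinate the pair $(y_t,y_{t+1})$ is therefore circular Gaussian with covariance

$$\Gamma=2\begin{pmatrix}6&3+4i\\3-4i&6\end{pmatrix}.$$

The real inner product is the Hermitian form with matrix $H=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $0\le s\le3/11$ we get

$$E\exp(-s\,y_{t+1}^Ty_t)=\det(I+s\Gamma H)^{-N/2}=(1+6s-11s^2)^{-N/2}.$$

Taking $s=3/11$, Markov's inequality and a union bound give

$$P(\text{a sign change occurs by time }t)\le t\,(11/20)^{N/2}.$$

For $N=100$ and $t\le10^{11}$ this is less than $0.0105$. Since $E|z_t|^2=100$ and $E|z_t|^4=10200$, the Cauchy–Schwarz inequality yields

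$$E|x_t|^2\ge100-\sqrt{10200\cdot0.0105}>89\qquad\text{for all }t\le10^{11}.$$

The initial mean square error is 100, and at $t=10^{11}$ the limit law suggests the value $1.3\cdot10^{-9}$.
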